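# Sinks, diagonal heads and MLPs at the global optimum: an exact cost formula for deep transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

A head with nothing to retrieve can attend to a sink or to the current token, and an MLP can make up the difference. We determine how weight decay divides the work among these three mechanisms. We study type-dependent linear copying of high-dimensional Gaussian tokens, with updates that are small relative to the residual stream. The least squared weight norm of a deep multi-head transformer with MLPs and RMSNorm is then asymptotically the value of a matrix-valued transport problem. No attention pattern is prescribed, and the depth may grow polynomially with the dimension. For an attention switch, the optimum is a shortest Steiner tree in nuclear norm, whose edges are the sink heads, the diagonal heads and the MLP. When the updates are projections, diagonal attention is used exactly along principal angles below $60^\circ$. Forbidding either attention pattern at most doubles the cost, and this factor is sharp. Finally, on the backcopy task, one diagonal head is globally optimal for updates of any fixed size.

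## 1 Introduction

Softmax forces every attention head to attend somewhere, even when the context has nothing to offer. Trained language models usually send this attention to a token with almost zero value, called an *attention sink* [2, 3]. A smaller group of heads sends it to the query token itself, which produces a *diagonal* pattern [1].

Súkeník, López Amado, Lampert and Mondelli [1] proposed to explain the choice by comparing weight norms. A sink is cheap for the query and key matrices. A diagonal head can instead reuse its value matrix to give idle tokens an update that would otherwise require an MLP. They prove sufficient conditions for the sink to be cheaper, in one single-head block with one of two prescribed hard attention patterns.

That comparison does not identify what the regularized objective selects. A transformer may mix the two patterns, cancel one head against another, or amplify a weak message over many layers. Moreover, the sink lower bound in [1] covers only query and key weights, and a bound of the order of the content rank is left as a conjecture. We solve the unrestricted problem for a class of high-dimensional tasks:

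- Section 4 introduces a convex transport problem with value $\Gamma$ and implements each of its feasible points with one softmax layer.
- Section 5 proves that the optimal cost of an update of small size $\eta$ is asymptotically $2\eta\Gamma$, uniformly in depth up to a power of the dimension. Every near-optimal transformer encodes a near-optimal transport plan.
- Section 6 solves the problem for the attention switch. It gives the shares of sink heads, diagonal heads and MLPs, a sharp threshold for diagonal attention, and the price of forbidding either pattern.
- Section 7 removes the smallness assumption for the backcopy task. In high dimension the diagonal solution is globally optimal, which reverses the ordering that [1] proves for long contexts and small vocabularies.

## 2 Related work

**Attention sinks and diagonal patterns.** Sinks have been linked to dormant heads [4] and to the control of token mixing [5]. Ran-Milo [6] proves that attention-only networks need a sink on a trigger task, and [1] proves a related equivalence for a single head. Fesser et al. [7] distinguish sinks that suppress an update from sinks that broadcast one. The necessity arguments of [1, 6] do not allow an MLP to cancel the unwanted update. We allow this and compute its price. Massive activations rescale tokens through RMSNorm [8, 9], and heads can imitate MLP neurons [10]. Our lower bounds account for both possibilities.

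**Representation costs.** Weight decay on a product of two matrices acts as a nuclear norm penalty; see [11] for attention. Convex formulations are known for shallow attention in which softmax is replaced by another activation or by trainable simplex weights [12, 13]. Minimum-norm representations have also been studied for shallow and deep ReLU networks [14, 15]. Boix-Adserà [16] computes the cost of deep linear ResNets and bounds that of nonlinear ones, and [17] characterizes the last-layer features of optimal deep transformers. We are not aware of an earlier sharp cost formula for deep softmax transformers with MLPs and normalization.

**Techniques.** Our main lemma reduces conditional variance by revealing noisy observations. It is a variant of Eldan's measure decomposition [18], in the information-theoretic form of El Alaoui and Montanari [19]. We iterate it through the network, paying for the information with weight norm. The proof of Theorem 6.3 uses a dual certificate in the style of [20].

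## 3 Problem setup

**Model.** The transformer has $L$ blocks. Each consists of a causal attention sublayer with $H$ heads and a ReLU MLP sublayer of arbitrary width. Let $X^l_t\in\mathbb R^d$ be the input of sublayer $l\in[2L]$ at position $t\in\{0,\dots,T\}$. RMSNorm returns $Z^l_t=s^l_tX^l_t$ with $s^l_t=\sqrt d/\|X^l_t\|$, and maps $0$ to $0$. The two kinds of sublayer add to the residual stream
$$\sum_hW_O^hW_V^h\sum_{j\le t}A^h_{tj}Z^l_j\qquad\text{and}\qquad W_2\,\sigma(W_1Z^l_t+b_1)+b_2 .$$
The head matrices are $d\times d$, and row $t$ of $A^h$ is the softmax of the scores $\langle W_Q^hZ^l_t,W_K^hZ^l_j\rangle/\sqrt d$. The output is $X^{2L+1}$. As in [1], the cost $\mathcal R$ is the sum of the squared Frobenius norms of all weight matrices, and biases are free. We write $\|\cdot\|_*$ for the nuclear norm.

**Task.** Token $t\ge1$ has a type $c_t\in[K]$ and a content $x_t$. Fix orthonormal vectors $\tau_0,\dots,\tau_K,e_1,e_2$, and let $E$ be their orthogonal complement. The contents are independent standard Gaussian vectors in $E$. The types have an arbitrary joint law and are independent of the contents. The beginning-of-sequence (BOS) token and the other inputs are
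$$X^1_0=\sqrt d\,\tau_0,\qquad X^1_t=x_t+d^{1/4}\Big(\tau_{c_t}+\frac tTe_1+\frac{t^2}{T^2}e_2\Big).$$
Given maps $M_{c,a}:E\to E$ of operator norm at most one, the target and the loss are
$$X^*_t=X^1_t+\eta\sum_{a=0}^mM_{c_t,a}\,x_{t-a},\qquad \mathcal L=\frac{\mathbb E\|X^{2L+1}_t-X^*_t\|^2}{\eta^2d},$$
with $t$ uniform in $[T]$. We require $M_{c_t,a}=0$ almost surely when $a\ge t$, so only existing tokens are requested. Each probability $\mathbb P(c_t=c)$, with $t$ uniform, is bounded below by a positive constant.

**The attention switch.** Our main example has an active type $1$ and a dormant type $2$. Its only nonzero maps are $M_{1,1}=M$ and $M_{2,0}=N$. Active tokens thus receive $\eta Mx_{t-1}$, and dormant tokens receive $\eta Nx_t$. The case $N=0$ is a hard switch. The case $M=N=I_E$ with $\eta=1$ is the backcopy task of [1] with Gaussian contents.

**Regime.** All statements concern sequences of problems with $d\to\infty$, fixed $K$ and $m\geq 1$, and
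$$T\le d^{1/5},\qquad H\ge(m+2)^K,\qquad LH\le d^{3/4},\qquad d^{-1/2}\le\eta=O(1).$$
Sections 5 and 6 also assume $\eta\to0$. This convergence may be arbitrarily slow, whatever the values of $L$, $H$ and $T$.

## 4 Warm-up: One attention layer as a transport plan

A *route* is a map $f:[K]\to\{\varnothing,0,1,\dots,m\}$ telling each type where to attend. The value $\varnothing$ is the sink, $0$ is the diagonal, and $a\ge1$ is the token $a$ steps back. A route is *local* if its values lie in $\{\varnothing,0\}$.

A *plan* assigns a matrix $V_f:E\to E$ to each route so that
$$\sum_{f:\,f(c)=a}V_f=M_{c,a}\qquad(c\in[K],\ 0\le a\le m). \tag{1}$$
Define
$$\Gamma=\min_{\text{plans }V}\ \sum_f\|V_f\|_* .$$
A plan is a matrix-valued coupling with $K$ prescribed marginals. The sink is a dummy point at which the marginals are unconstrained.

Let $f_{c,a}$ be the route that sends $c$ to $a$ and every other type to the sink. Putting $M_{c,a}$ on $f_{c,a}$ gives a plan, so $\Gamma=O(d)$. Other plans can save cost by letting several types share a matrix.

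**Proposition 4.1.** *For every plan with $\sum_f\|V_f\|_*=O(d)$, there is a transformer using only its first attention layer such that*
$$\mathcal L=O\Big(\frac{\log d}d\Big),\qquad \mathcal R\le2\eta\Big(\sum_f\|V_f\|_*+o(d)\Big).$$

The proof, in Appendix A, uses one head per route. The query and key matrices have rank at most two and negligible cost.

We call a sequence of transformers *near-optimal* if $\mathcal L\to0$ and $\mathcal R\le2\eta(\Gamma+o(d))$. By Proposition 4.1, this includes all minimizers, up to error $o(\lambda)$, of the regularized objective $\mathcal L+\lambda\mathcal R/(\eta d)$ with $d^{-1/2}\le\lambda\to0$.

## 5 Equivalence between optimal transformers and optimal plans

We first measure how a given transformer uses the routes. For a head $h$ in sublayer $l$, put $R_h=\|W_V^h\|_F^2+\|W_O^h\|_F^2$ and
$$p_h(a\mid c)=\mathbb E\big[\mathbf 1_{\{a<t\}}A^h_{t,t-a}\min(1,s^l_{t-a})\,\big|\,c_t=c\big],\qquad p_h(\varnothing\mid c)=1-\sum_{a=0}^mp_h(a\mid c).$$
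Summing over the heads of all layers, define
$$w_f=\frac1{2\eta}\sum_hR_h\prod_{c}p_h(f(c)\mid c).$$
Let $w_{\rm MLP}$ be the total cost of the MLPs divided by $2\eta$.

The *sink mass* $p_h(\varnothing\mid c)$ has three sources: attention to BOS, attention to tokens with inflated norm, and attention more than $m$ steps back. For fixed $T$, padding the task with zero maps until $m\ge T-1$ removes the third. For growing $T$ it cannot be excluded, because an average of many independent contents is also nearly zero. We use the word sink in this inclusive sense.

**Theorem 5.1.** *Let $\eta\to0$, and consider any transformers with $\mathcal L\to0$ and $\mathcal R=O(\eta d)$. There are a plan $V$ and numbers $\omega_f\ge0$, supported on local routes and summing to $w_{\rm MLP}$, such that*
$$\|V_f\|_*\le w_f+\omega_f+o(d)\qquad\text{for every route }f. \tag{2}$$
*Consequently, the least cost of attaining vanishing loss is*
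$$2\eta\,\big(\Gamma+o(d)\big).$$
*For near-optimal transformers, $V$ is optimal up to $o(d)$, and $w_f+\omega_f=\|V_f\|_*+o(d)$ for every $f$.*

Small $\eta$ does not make the network close to linear. The budget $\eta d$ diverges, so it can pay for large singular values and repeated amplification of selected directions.

The proof, in Appendix B, shows that these effects can be summarized by $o(d)$ nats of information about the input. Given that summary, the contents are still close to Gaussian, and the sublayers act approximately in parallel. Gaussian integration by parts then produces the plan.

The only properties of attention used for (2) are causality, nonnegativity and row sums at most one. The lower bound therefore also holds with rotary embeddings, a learned sink logit, or a scalar output gate in $[0,1]$.

**Summary.** For small updates, depth gives no leading-order saving. A convex program determines both the optimal cost and the possible allocations of weight to attention patterns.

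## 6 Sink vs. diagonal patterns at the global optimum

Throughout this section $\eta\to0$. The proofs are in Appendix C.

**The switch is a Steiner tree.** For the attention switch, write routes as pairs $(f(1),f(2))$ and put
$$w_{\rm diag}=w_{(1,0)},\qquad w_{\rm sink}=w_{(1,\varnothing)},\qquad w_{\rm loc}=w_{\rm MLP}+w_{(\varnothing,0)}.$$
The first two measure heads that copy on active tokens and fall back to the diagonal or to the sink. The third measures MLPs together with heads that imitate them.

**Theorem 6.1.** *For the attention switch,*
$$\Gamma=\min_D\ \|D\|_*+\|M-D\|_*+\|N-D\|_* . \tag{3}$$
*For all near-optimal transformers, there is a $D$ minimizing (3) up to $o(d)$ such that*
$$w_{\rm diag}=\|D\|_*+o(d),\qquad w_{\rm sink}=\|M-D\|_*+o(d),\qquad w_{\rm loc}=\|N-D\|_*+o(d).$$
*All other routes have weight $o(d)$.*

Problem (3) asks for the shortest tree joining $0$, $M$ and $N$. Diagonal heads apply the shared part $D$ for both types. Sink heads complete the active update, and the MLP completes the dormant one. The two solutions compared in [1] correspond to $D=0$ and $D=M$.

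**Corollary 6.2.** *Let $M$ and $N$ be orthogonal projectors of rank $k$ whose ranges have principal angles $\theta_1,\dots,\theta_k$. Put $\bar\theta_i=\min(\theta_i,\pi/3)$. All near-optimal transformers satisfy, up to $o(d)$,*
$$w_{\rm diag}=\frac2{\sqrt3}\sum_i\sin\Big(\frac\pi3-\bar\theta_i\Big),\qquad w_{\rm sink}=w_{\rm loc}=\frac2{\sqrt3}\sum_i\sin\bar\theta_i .$$
*Suppose the ranges are independent and uniformly random, with $k/d\to\alpha\in(0,1/2]$. Then $w_{\rm diag}/d$ converges in probability to a constant, which is positive if and only if*
$$\alpha>\frac{2-\sqrt3}4\approx0.067 .$$

Diagonal attention thus pays off exactly where the two updates are less than $60^\circ$ apart. The optimum can be strictly better than both pure patterns. If all angles equal $30^\circ$, then $\Gamma=\sqrt3\,k$, while $D=0$ and $D=M$ both give $2k$.

**Unrelated low-rank updates favor sinks.** The next result allows any number of types. For $i=(c,a)$, let $P_i$ and $Q_i$ project onto the column and row spaces of $M_i$.

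**Theorem 6.3.** *Suppose that $\|P_iP_j\|_{\rm op}$ and $\|Q_iQ_j\|_{\rm op}$ are at most $1/(3K^2(m+1))$ for all $i\ne j$. Then $\Gamma=\sum_{c,a}\|M_{c,a}\|_*$. In near-optimal transformers, every route other than the $f_{c,a}$ has weight $o(d)$.*

The hypothesis holds with high probability for independent random subspaces of sufficiently small relative dimension. Apart from heads of negligible total cost, each head then serves one type and is a sink on the other $K-1$. This is the active-dormant behavior observed in [4].

**The price of removing a pattern.** Call a sequence of transformers *sink-free* if $w_f=o(d)$ for all routes taking the value $\varnothing$. Call it *diagonal-free* if the same holds for the value $0$.

**Proposition 6.4.** *Let the MLP width be at least $2^Kd$. For every task, each of these classes attains vanishing loss at cost at most $2\eta(2\Gamma+o(d))$. For the attention switch, the least costs are, up to $o(\eta d)$,*
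$$\text{sink-free: }\ 2\eta\big(\|M\|_*+\|M-N\|_*\big),\qquad\text{diagonal-free: }\ 2\eta\big(\|M\|_*+\|N\|_*\big).$$

The factor two is attained by the sink-free class at $N=0$ and by the diagonal-free class at $N=M$. The second formula is a sharp analogue, for Gaussian contents, of the sink lower bound that [1] conjectures for clustered data.

**Summary.** Sinks carry the part of an update that is specific to one type. Diagonal heads carry the part that idle tokens can reuse.

## 7 Diagonal attention for updates of any size

For backcopy, a different argument works without small $\eta$.

**Theorem 7.1.** *Fix any $\eta>0$, and let $c$ be a type with $M_{c,0}=I_E$. All transformers with $\mathcal L\to0$ and $\mathcal R=O(d)$ satisfy*
$$\mathcal R\ \ge\ 2\eta d+\sum_hR_h\Big(1-\mathbb E\big[A^h_{tt}\mid c_t=c\big]\Big)-o(d).$$

On the backcopy task, Proposition 4.1 attains cost $2\eta d+o(d)$ with one diagonal head. This solution is therefore asymptotically optimal among all transformers in our regime. Any value and output weight that leaves the diagonal on dormant tokens is paid for on top of the optimum.

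This is consistent with [1, Theorem 7.1], which favors sinks when the context is long enough for query and key costs to dominate. Here the dimension of the content dominates.

The proof, in Appendix D, is an entropy power argument. A sublayer can expand the entropy of a token only in proportion to its weight norm, and RMSNorm divides this gain by the current size of the token. The resulting bounds telescope over depth.

## 8 Concluding remarks

We have reduced the competition among sinks, diagonal heads and MLPs to a convex problem and solved it for the attention switch. The outcome depends on the geometry of the required updates. Unrelated low-rank updates select sinks, while aligned updates select diagonal attention.

The results concern population optima with Gaussian contents, and the general formula requires $\eta\to0$. What replaces it for large updates, where layers can compose? Which correlations between tokens distinguish a BOS sink from diffuse attention in long contexts? Does gradient descent find the Steiner point?

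## References

[1] P. Súkeník, C. López Amado, C. H. Lampert, M. Mondelli. Sink vs. diagonal patterns as mechanisms for attention switch and oversmoothing prevention. arXiv:2605.08453, 2026.

[2] G. Xiao, Y. Tian, B. Chen, S. Han, M. Lewis. Efficient streaming language models with attention sinks. ICLR, 2024.

[3] X. Gu et al. When attention sink emerges in language models: An empirical view. ICLR, 2025.

[4] T. Guo et al. Active-dormant attention heads: Mechanistically demystifying extreme-token phenomena in LLMs. arXiv:2410.13835, 2024.

[5] F. Barbero et al. Why do LLMs attend to the first token? arXiv:2504.02732, 2025.

[6] Y. Ran-Milo. Attention sinks are provably necessary in softmax transformers: Evidence from trigger-conditional tasks. arXiv:2603.11487, 2026.

[7] L. Fesser, M. Jacobs, T. Fel, A. Keller, S. Kakade. A unifying view of attention sinks: From mechanisms to architectural interventions. arXiv:2606.08105, 2026.

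[8] S. Sun, A. Canziani, Y. LeCun, J. Zhu. The spike, the sparse and the sink: Anatomy of massive activations and attention sinks. arXiv:2603.05498, 2026.

[9] Z. Qiu et al. A unified view of attention and residual sinks. arXiv:2601.22966, 2026.

[10] R. Huben, V. Morris. Attention-only transformers and implementing MLPs with attention heads. arXiv:2309.08593, 2023.

[11] S. Kobayashi, Y. Akram, J. von Oswald. Weight decay induces low-rank attention layers. NeurIPS, 2024.

[12] A. Sahiner et al. Unraveling attention via convex duality. ICML, 2022.

[13] T. Ergen, B. Neyshabur, H. Mehta. Convexifying transformers. arXiv:2211.11052, 2022.

[14] P. Savarese, I. Evron, D. Soudry, N. Srebro. How do infinite width bounded norm networks look in function space? COLT, 2019.

[15] A. Jacot. Implicit bias of large depth networks: A notion of rank for nonlinear functions. ICLR, 2023.

[16] E. Boix-Adserà. On the inductive bias of infinite-depth ResNets and the bottleneck rank. arXiv:2501.19149, 2025.

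[17] P. Súkeník, C. H. Lampert, M. Mondelli. Neural collapse is globally optimal in deep regularized ResNets and transformers. arXiv:2505.15239, 2025.

[18] R. Eldan. Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation. Probab. Theory Relat. Fields, 2020.

[19] A. El Alaoui, A. Montanari. An information-theoretic view of stochastic localization. IEEE Trans. Inf. Theory, 2022.

[20] E. Candès, B. Recht. Exact matrix completion via convex optimization. Found. Comput. Math., 2009.

[21] M. Talagrand. Transportation cost for Gaussian and other product measures. Geom. Funct. Anal., 1996.

[22] T. Cover, J. Thomas. Elements of Information Theory, 2nd ed. Wiley, 2006.

[23] T. W. Anderson. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. Proc. Amer. Math. Soc., 1955.

[24] K. Wachter. The limiting empirical measure of multiple discriminant ratios. Ann. Statist., 1980.

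## A Proofs for Section 4

We use the identity $\min\{\|A\|_F^2+\|B\|_F^2:AB=V\}=2\|V\|_*$.

*Proof of Proposition 4.1.* Whenever $a\ge1$ and $M_{c,a}=0$, replace the value $f(c)=a$ by $\varnothing$ in every route, adding the matrices of routes that become equal. This preserves (1) and does not increase the cost. Every requested token now exists.

Give each remaining route $f$ a head with $W_OW_V=\eta V_f$, extended by zero on $E^\perp$. This costs $2\eta\|V_f\|_*$. Let $a_c=f(c)$, with $a_c=T$ if $f(c)=\varnothing$, and put
$$W=d^{-1/2}\Big[2T\Big(Te_1-\sum_{c\in[K]}a_c\tau_c\Big)e_1^\top-T^2\sum_{c\in[K]}\tau_ce_2^\top\Big].$$
For $t\ge1$ and $0\le j\le t$,
$$(X^1_t)^\top WX^1_j=2j(t-a_{c_t})-j^2 .$$
This is maximized with margin at least one at $j=t-f(c_t)$, or at $j=0$ if $f(c_t)=\varnothing$. Set $W_Q^\top W_K=8\sqrt d\,(\log d)W$. The cost is $O(T^2\log d)=o(\eta d)$.

With probability $1-O(d^{-4})$, all gains satisfy $s^1_j=1+O(\sqrt{\log d/d})$. Since $T^2\le d^{2/5}$, the score margin is then at least $4\log d$. Each head therefore puts mass at most $d^{-3}$ off its target. As $\|V_f\|_{\rm op}=O(d)$, equation (1) shows that the layer adds
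$$\eta\sum_aM_{c_t,a}\,s^1_{t-a}x_{t-a}+O(\eta d^{-3/2}).$$
This event contributes $O(\log d/d)$ to the loss. On its complement the update has norm $O(\eta d^{3/2})$, and the contribution is $O(d^{-2})$. ∎

The following variant adapts the MLP gate of [1].

**Lemma A.1.** *Let $\eta\to0$ and let the MLP width be at least $2^Kd$. In the construction above, any matrices placed on local routes may be carried by the first MLP instead. The cost bound is unchanged and $\mathcal L\to0$.*

*Proof.* Add together the MLP matrices that share a route. In total, the head and MLP matrices have $O(\eta^{1/4}d)$ singular values above $\eta^{-1/4}$. Multiply all of them on the right by the projector onto the orthogonal complement of the corresponding right singular vectors. Nuclear norms do not increase, and the change of target has normalized squared size $O(\eta^{1/4})$. We may thus assume that all operator norms are at most $\eta^{-1/4}$.

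For a local route $f$ with matrix $V$, take a singular value decomposition $V=\sum_i\gamma_iu_iv_i^\top$. Let $q=d^{-1/8}\sum_{c\in[K]}\pm\tau_c$, with a plus sign exactly when $f(c)=0$. Use
$$z\mapsto\eta\sum_i\gamma_iu_i\big[\sigma((v_i+q)^\top z)-\sigma(q^\top z)\big].$$
This needs at most $d$ neurons. After balancing each neuron, it costs $(2+o(1))\eta\|V\|_*$.

We have $q^\top X^1_t=\pm d^{1/8}$. Outside an event of superpolynomially small probability, $|v_i^\top x_t|\le d^{1/8}$ for all $i$, and the map sends $X^1_t$ to $\eta\mathbf 1_{\{f(c_t)=0\}}Vx_t$.

The map is positively homogeneous, vanishes on $E^\perp$, and is $\eta^{3/4}$-Lipschitz along $E$. The attention update lies in $E$ and has norm $O(\eta^{3/4}\sqrt d)$. With probability $1-O(d^{-4})$, evaluating at $Z^2_t$ instead of $X^1_t$ therefore changes the output by
$$O\big(\eta^{3/2}\sqrt d+\eta^{3/4}\sqrt{\log d}\big)=o(\eta\sqrt d).$$
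The exceptional events are negligible because all updates have norm $O(\sqrt d)$. ∎

## B Proofs for Section 5

### B.1 Trading information for variance

We use three standard facts. Information is measured in nats.

- **(F1)** If $g$ is standard Gaussian and $U$ is any random variable, there is a standard Gaussian $g'$ independent of $U$ with $\mathbb E\|g-g'\|^2\le2I(g;U)$. This is Talagrand's inequality $W_2^2\le2\,\mathrm{KL}$ [21], applied to the law of $g$ given $U$.
- **(F2)** A vector in $\mathbb R^k$ with second moment $v$ has differential entropy at most $\frac k2\log(2\pi ev/k)$. An integer variable of variance $v$ has entropy at most $\frac12\log(2\pi e(v+\frac1{12}))$ [22].
- **(F3)** For a standard Gaussian $g$ and a fixed vector $u$, $\mathbb P(\|g+u\|\le r)\le\mathbb P(\|g\|\le r)$ [23].

Write $v_U(Y)=\mathbb E\|Y-\mathbb E[Y\mid U]\|^2$. Its square root is a seminorm in $Y$. It does not increase when $U$ is extended or when a 1-Lipschitz map is applied to $Y$.

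**Lemma B.1.** *Let $g$ be any random vector, $Y$ a square-integrable function of $g$, and $G$ a matrix with singular values $\gamma_i$. Every $U$ has an extension $U'$ with*
$$v_{U'}(GY)\le v_U(Y),\qquad I(g;U')\le I(g;U)+\sum_i\log\max(1,\gamma_i).$$
*In particular, at an information price of $\frac12\log\det(I+G^\top G)\le\frac12\|G\|_F^2$, one can obtain*
$$v_{U'}(Y)+v_{U'}(GY)\le v_U(Y). \tag{4}$$

*Proof.* Work in an eigenbasis of $G^\top G$. Let $\beta_i=\max(1,\gamma_i^2)$, $y_i=Y_i-\mathbb E[Y_i\mid U]$ and $v_i=\mathbb Ey_i^2$. For each $i$ with $v_i>0$, append to $U$ the observation
$$\sqrt{(\beta_i-1)/v_i}\;y_i+\zeta_i,$$
where the $\zeta_i$ are fresh independent standard Gaussians.

This observation has second moment $\beta_i$. By (F2) and the chain rule, the added information is at most $\frac12\sum_i\log\beta_i$. The best linear estimate of $y_i$ from its observation has squared error $v_i/\beta_i$. Hence $v_{U'}(GY)\le\sum_i\gamma_i^2v_i/\beta_i\le v_U(Y)$.

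For (4), apply this to the stacked matrix $\binom IG$. ∎

### B.2 Proof of Theorem 5.1

Write the update of sublayer $l$ at position $j$ as $O_lY^l_j+b^l$, and let $G_l$ be its input matrix.

- For an MLP, $G_l=W_1$, $O_l=W_2$, $b^l=b_2$ and $Y^l_j=\sigma(G_lZ^l_j+b_1)$.
- For attention, $G_l$ stacks the $W_V^h$, $O_l$ concatenates the $W_O^h$, $b^l=0$, and $Y^l_j$ stacks the vectors $W_V^h\sum_iA^h_{ji}Z^l_i$.

Put $R_l=\|G_l\|_F^2+\|O_l\|_F^2$, so that $\sum_lR_l\le B\eta d$ for some constant $B$. Fix $\varepsilon\in(0,1/4)$. Constants $C$ may depend on $m$, $B$ and $\varepsilon$.

**Step 1: discarding heavily used directions.** The compression of $\sum_l(G_l^\top G_l+O_lO_l^\top)$ to $E$ has at most $\varepsilon d$ eigenvalues above $B\eta/\varepsilon$. Let $\Pi$ project onto the span of its other eigenvectors. For all vectors $\xi$ and $y_l$,
$$\sum_l\|G_l\Pi\xi\|^2\le C\eta\|\xi\|^2,\qquad\Big\|\Pi\sum_lO_ly_l\Big\|^2\le C\eta\sum_l\|y_l\|^2. \tag{5}$$

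Let $\mathcal W=\{j\ge1:t-m\le j\le t\}$ and $g=(\Pi x_j)_{j\in\mathcal W}$. Condition on $t$, on all types, and on all content coordinates other than $g$. Write $c=c_t$, and let $\ell$ be the conditional loss.

By causality, the states of tokens before $\mathcal W$ are now constant. All estimates before Step 6 are uniform in the conditioned values. A vector without a position index denotes a tuple over $\mathcal W$, on which matrices act tokenwise.

**Step 2: revealing gains and attention weights.** For $j\in\mathcal W$, let $n^l_j$ be the least multiple of $1/d$ exceeding $\|X^l_j\|$, and put $\hat s^l_j=\sqrt d/n^l_j$. Round each $A^h_{ji}$ down to a multiple $\hat A^h_{ji}$ of $d^{-3}$. Let $U_0$ collect these numbers.

Normalized states have norm at most $\sqrt d$, so $X^l_j-g_j$ lies within $\sqrt d\sum_{l'}R_{l'}$ of a constant vector. The integer $dn^l_j$ thus has polynomially bounded variance. By (F2), the entropy of $U_0$ is
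$$O(LHT\log d)=o(d). \tag{6}$$

Let $\chi_l$ indicate that $\hat s^{l'}_j\le1+4\varepsilon$ for all $l'\le l$ and $j\in\mathcal W$. Define a stopped residual stream by
$$\bar X^1=X^1,\qquad\bar X^{l+1}=\bar X^l+\chi_l(O_lY^l+b^l),$$
and put $\Delta^l=\bar X^l-g$. Each $\Delta^l$ is bounded, and $\Delta^1$ is constant.

Define $\hat Y^l(\xi)$ from the formula for $Y^l$ by replacing $A$ with $\hat A$, replacing $Z^l_j$ with $\hat s^l_j\xi_j$ for $j\in\mathcal W$, and multiplying by $\chi_l$. The map $\hat Y^l$ is determined by $U_0$. When $\chi_l=1$, we have $\bar X^l=X^l$, $\hat s^l_j\le2$ and $\|Z^l_j-\hat s^l_jX^l_j\|\le2/d$. Therefore
$$\|\hat Y^l(\xi)-\hat Y^l(\xi')\|\le C\|G_l(\xi-\xi')\|,\qquad\|\chi_lY^l-\hat Y^l(\bar X^l)\|^2\le CR_l/d^2. \tag{7}$$

**Step 3: tracking the residual stream.** Put $\Lambda=\eta^{-1/2}$. Starting from $U_0$, we extend the revealed information one sublayer at a time. Let $U$ be its value before sublayer $l$, and put $\delta_l=v_U(\Delta^l)$, so that $\delta_1=0$.

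Apply (4) to $\Delta^l$ and the matrix $\sqrt\Lambda\binom{G_l}{O_l^\top}$. This gives $U'$ with
$$v_{U'}(\Delta^l)+\Lambda\alpha_l\le\delta_l,\qquad\alpha_l:=v_{U'}(G_l\Delta^l)+v_{U'}(O_l^\top\Delta^l).$$
Compare $\chi_lY^l$ with the $U'$-measurable vector $\hat Y^l(\mathbb E[\Delta^l\mid U'])$. By (7) and $\mathbb E\|G_lg\|^2\le(m+1)R_l$,
$$v_{U'}(\chi_lY^l)\le C(\alpha_l+R_l).$$
Next apply (4) to $\chi_lY^l$ and $O_l$, obtaining $U''$, which is passed to the next sublayer. Expand the variance of $\Delta^{l+1}$ and bound the cross term using $2\langle u,O_ly\rangle\le\|O_l^\top u\|^2+\|y\|^2$. This gives
$$\begin{aligned}\delta_{l+1}&\le v_{U''}(\Delta^l)+v_{U''}(O_l^\top\Delta^l)+v_{U''}(\chi_lY^l)+v_{U''}(O_l\chi_lY^l)\\&\le\delta_l-(\Lambda-C)\alpha_l+CR_l .\end{aligned}$$
The two extensions add at most $C\Lambda R_l$ nats. From now on, $U$ denotes the final extension. Since $\Lambda\to\infty$, summing over $l$ gives
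$$v_U(\Delta^{2L+1})\le C\eta d,\qquad\sum_l\alpha_l\le C\eta^{3/2}d,\qquad I(g;U)\le o(d)+C\sqrt\eta\,d=o(d). \tag{8}$$
The depth enters these bounds only through (6).

**Step 4: decoupling.** By (F1), there is a copy $g'$ of $g$, independent of $U$, with $\mathbb E\|g-g'\|^2=o(d)$. Put $\mu^l=\mathbb E[\Delta^l\mid U]$ and $\chi=\chi_{2L}$.

We first show that stopping is rare. If $\chi=0$, then some $j\in\mathcal W$ has
$$\|\bar X^{2L+1}_j\|<\frac{\sqrt d}{1+4\varepsilon}\le(1-2\varepsilon)\sqrt d .$$
By (8), $\bar X^{2L+1}$ is within $o(\sqrt d)$ of $g'+\mu^{2L+1}$ in $L^2$. Since $\operatorname{rank}\Pi\ge(1-\varepsilon)d-K-3$, fact (F3) gives $\|g'_j+\mu^{2L+1}_j\|\ge(1-\varepsilon)\sqrt d$ with probability $1-o(1)$. Hence $\mathbb P(\chi=0)=o(1)$.

Now define
$$F=\Pi\sum_l\big(O_l\hat Y^l_t(g'+\mu^l)+\chi_lb^l\big).$$
By (5), (7) and (8),
$$\mathbb E\big\|\Pi(\bar X^{2L+1}_t-X^1_t)-F\big\|^2\le C\eta\sum_l\Big(\frac{R_l}{d^2}+\mathbb E\|G_l(g-g')\|^2+\alpha_l\Big)=o(\eta^2d).$$
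The stopped and true outputs agree when $\chi=1$. Thus, for a constant vector $z$ accounting for the conditioned part of the target,
$$\Big\|\chi\Big(F-\eta\sum_{a<t}\Pi M_{c,a}\,g'_{t-a}-z\Big)\Big\|_{L^2}\le\eta\sqrt d\,\big(\sqrt\ell+o(1)\big). \tag{9}$$

**Step 5: extracting linear coefficients.** Call each head and each MLP neuron a *unit*. A unit $\nu$ has a matrix $B_\nu$, which is $W_OW_V$ for a head and the outer product of outgoing and incoming weights for a neuron. The squared norms of its two factors sum to $R_\nu\ge2\|B_\nu\|_*$.

Fix a lag $a<t$. Gaussian integration by parts in $g'$, conditionally on $U$, gives
$$\mathbb E\big[\chi F\,(g'_{t-a})^\top\big]=\sum_\nu\hat p_\nu(a)\,\Pi B_\nu\Pi .$$
For a head $h$ in sublayer $l$, the coefficient is $\hat p_h(a)=\mathbb E[\chi\hat A^h_{t,t-a}\hat s^l_{t-a}]$. It is within $4\varepsilon+o(1)$ of $\mathbb E[A^h_{t,t-a}\min(1,s^l_{t-a})]$.

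For a neuron, the coefficient is zero unless $a=0$. In that case it is $\mathbb E[\chi\hat s^l_t\sigma']\in[0,1+4\varepsilon]$, with $\sigma'$ evaluated at the neuron's preactivation in $F$.

For any square-integrable $d$-dimensional vector $Y$, Bessel's inequality gives $\|\mathbb E[Y(g'_{t-a})^\top]\|_*\le\sqrt d\,\|Y\|_{L^2}$. Apply this to (9), using that $\chi$ is independent of $g'$:
$$\Big\|\sum_\nu\hat p_\nu(a)\Pi B_\nu\Pi-\eta\,\Pi M_{c,a}\Pi\Big\|_*\le\eta d\,\big(\sqrt\ell+o(1)\big).$$
For $a\ge t$, the same bound holds with zero coefficients.

**Step 6: building the plan.** Replace the head coefficients by the expectations they approximate, and clip the neuron coefficients to $[0,1]$. This adds at most $(2B\varepsilon+o(1))\eta d$ to the error. Also, $\|M_{c,a}-\Pi M_{c,a}\Pi\|_*\le2\varepsilon d$.

Now average over the conditioned variables, given $c_t=c$. The allowed neuron coefficients form a compact convex set, so Jensen's inequality applies. Moreover, $\mathbb E[\sqrt\ell\mid c_t=c]\to0$. We obtain
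$$\Big\|\frac1\eta\sum_\nu p_\nu(a\mid c)\,\Pi B_\nu\Pi-M_{c,a}\Big\|_*\le(2B+2)\varepsilon d+o(d). \tag{10}$$
For heads, $p_\nu$ is the distribution defined in Section 5. For neurons, it is a distribution on $\{\varnothing,0\}$.

Put $\pi_\nu(f)=\prod_cp_\nu(f(c)\mid c)$ and
$$\tilde V_f=\frac1\eta\sum_\nu\pi_\nu(f)\,\Pi B_\nu\Pi,\qquad\omega_f=\frac1{2\eta}\sum_{\text{neurons }\nu}\pi_\nu(f)R_\nu .$$
Then $\|\tilde V_f\|_*\le w_f+\omega_f$, and $\tilde V$ satisfies (1) up to the errors in (10). Correct the error for $(c,a)$ on the route $f_{c,a}$, which appears in no other constraint. This gives an exact plan. Letting $\varepsilon\to0$ sufficiently slowly proves (2).

Finally,
$$\Gamma\le\sum_f\|V_f\|_*\le\sum_f(w_f+\omega_f)+o(d)\le\frac{\mathcal R}{2\eta}+o(d).$$
Proposition 4.1 gives the matching upper bound. For near-optimal transformers, this chain and hence each inequality (2) is tight up to $o(d)$. ∎

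## C Proofs for Section 6

*Proof of Theorem 6.1.* Placing $D$, $M-D$ and $N-D$ on the routes $(1,0)$, $(1,\varnothing)$ and $(\varnothing,0)$ gives a plan.

Conversely, given a plan, put $D=V_{(1,0)}$ and $\Omega=\sum_{a\ne1,\,b\ne0}\|V_{(a,b)}\|_*$, where $a$ and $b$ may equal $\varnothing$. By (1),
$$M-D=\sum_{b\ne0}V_{(1,b)},\qquad N-D=\sum_{a\ne1}V_{(a,0)} .$$
The plan therefore costs at least $\|D\|_*+\|M-D\|_*+\|N-D\|_*+\Omega$. This proves (3).

The remaining constraints give $V_{(1,b)}=-\sum_{a\ne1}V_{(a,b)}$ for $b\notin\{0,\varnothing\}$, and $V_{(a,0)}=-\sum_{b\ne0}V_{(a,b)}$ for $a\notin\{1,\varnothing\}$. Hence the routes outside the three listed ones have total cost at most $3\Omega$. For a plan that is optimal up to $o(d)$, we have $\Omega=o(d)$. Theorem 5.1 completes the proof. ∎

*Proof of Corollary 6.2.* Choose principal vectors, so that $M=\sum_iu_iu_i^\top$ and $N=\sum_iv_iv_i^\top$, and the spaces $\operatorname{span}(u_i,v_i)$ are mutually orthogonal. Write
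$$u_i,v_i=\cos(\theta_i/2)\,y_i\pm\sin(\theta_i/2)\,y_i',$$
where $y_i,y_i'$ are orthonormal, except that $y_i'=0$ if $\theta_i=0$. Define
$$\phi_i(X)=(y_i+\mathrm iy_i')^\top X(y_i+\mathrm iy_i')\in\mathbb C .$$
Then $\phi_i(M)=e^{\mathrm i\theta_i}$ and $\phi_i(N)=e^{-\mathrm i\theta_i}$.

For any phases $\psi_i$, the functional $\sum_i\operatorname{Re}(e^{\mathrm i\psi_i}\phi_i(X))$ is the inner product of $X$ with a block-diagonal matrix. Its blocks are reflections or scalars in $[-1,1]$. Hence
$$\sum_i|\phi_i(X)|\le\|X\|_* . \tag{11}$$
The objective in (3) is thus at least $\sum_i\Psi_{\theta_i}(\phi_i(D))$, where
$$\Psi_\theta(z)=|z|+|z-e^{\mathrm i\theta}|+|z-e^{-\mathrm i\theta}| .$$
This is the planar Fermat problem. With $\bar\theta=\min(\theta,\pi/3)$, its unique minimizer satisfies
$$z_\theta=\tfrac2{\sqrt3}\sin(\tfrac\pi3-\bar\theta),\qquad|z_\theta-e^{\pm\mathrm i\theta}|=\tfrac2{\sqrt3}\sin\bar\theta .$$
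Indeed, for $0<\theta<\pi/3$ the three segments meet at $120^\circ$ at this point. For $\theta\ge\pi/3$ the angle at $0$ is at least $120^\circ$, so the minimizer is $0$. For $\theta=0$ it is $1$.

The bound is attained by $D=\sum_iz_{\theta_i}y_iy_i^\top$. Each nonzero block of $M-D$ or $N-D$ is a symmetric $2\times2$ matrix with nonpositive determinant, and its nuclear norm therefore equals $|\phi_i|$.

For stability, fix $\varepsilon>0$. By compactness, $\Psi_\theta-\min\Psi_\theta$ has a positive lower bound on the circles $|z-z_\theta|=\varepsilon$, uniformly in $\theta\in[0,\pi/2]$. Convexity then gives
$$|z-z_\theta|\le\varepsilon+C_\varepsilon\big(\Psi_\theta(z)-\min\Psi_\theta\big).$$
If $D$ is optimal up to $o(d)$, it follows that $\sum_i|\phi_i(D)-z_{\theta_i}|=o(d)$. Moreover, (11) is tight up to $o(d)$ for $D$, $M-D$ and $N-D$. Theorem 6.1 now gives the formulas.

For random ranges, Wachter's theorem [24] states that the empirical law of $\cos^2\theta_i$ converges in probability to the density
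$$\frac{\sqrt{x(x_+-x)}}{2\pi\alpha\,x(1-x)}\quad\text{on }(0,x_+),\qquad x_+=4\alpha(1-\alpha).$$
The limit of $w_{\rm diag}/d$ is positive exactly when $x_+>\cos^2(\pi/3)=1/4$. For $\alpha\le1/2$, this means $\alpha>(2-\sqrt3)/4$. ∎

*Proof of Theorem 6.3.* Let $n=K(m+1)$ and $\mu=1/(3Kn)$. Let $J_i$ be the partial isometry in the polar decomposition of $M_i$, with $J_i=0$ if $M_i=0$. The Gram matrices of all left singular vectors and of all right singular vectors have norm at most $1+(n-1)\mu$. Hence
$$\Big\|\sum_j\gamma_jJ_j\Big\|_{\rm op}\le\big(1+(n-1)\mu\big)\max_j|\gamma_j| .$$
Define
$$\Phi_i=J_i-\frac1{K+1}\sum_{j\ne i}(I-P_i)J_j(I-Q_i).$$
Then $\|\Phi_i\|_{\rm op}\le1$ and $\langle\Phi_i,M_i\rangle=\|M_i\|_*$.

For a route $f$, let $S=\{(c,f(c)):f(c)\ne\varnothing\}$ and $\Phi_f=\sum_{i\in S}\Phi_i$. Suppose that $k=|S|\ge2$. Dropping the projectors changes each term $(I-P_i)J_j(I-Q_i)$ by at most $2\mu$ in operator norm. The coefficient of $J_j$ in $\Phi_f$ then becomes $1-\frac{k-1}{K+1}$ for $j\in S$ and $-\frac k{K+1}$ otherwise. Both have modulus at most $\frac K{K+1}$, so
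$$\|\Phi_f\|_{\rm op}\le\frac K{K+1}\big(1+3(n-1)\mu\big)=1-\frac1{n(K+1)} .$$
This also holds when $k=0$. By (1), every plan satisfies
$$\sum_i\|M_i\|_*=\sum_f\langle\Phi_f,V_f\rangle\le\sum_f\|V_f\|_*-\frac1{n(K+1)}\sum_{f\notin\{f_{c,a}\}}\|V_f\|_* .$$
The plan $V_{f_{c,a}}=M_{c,a}$ attains equality. Apply Theorem 5.1. ∎

*Proof of Proposition 6.4.* Take an optimal plan that requests only existing tokens.

To remove sinks, let the head of route $f$ attend to the diagonal whenever $f(c)=\varnothing$, and let the MLP apply $-V_f$ on those types. To remove diagonals, let it attend to BOS whenever $f(c)=0$, and let the MLP apply $V_f$ on those types. Each matrix is paid for at most twice, so Lemma A.1 gives the general bound.

For the switch, the stated costs are attained with $D=M$ and $D=0$, using the MLP for the local route.

For the lower bounds, take the plan from Theorem 5.1. The routes with $f(1)=1$ are nonlocal and sum to $M$, so they cost at least $\|M\|_*$. It remains to bound the local routes.

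In a sink-free transformer, (2) shows that nonlocal routes taking the value $\varnothing$ cost $o(d)$. By (1),
$$M-N=\sum_{f(1)\ne\varnothing}V_f-\sum_{f(2)\ne\varnothing}V_f,$$
and routes that never take the value $\varnothing$ cancel. The local routes therefore cost at least $\|M-N\|_*-o(d)$.

In a diagonal-free transformer, nonlocal routes contribute $o(d)$ to $N=\sum_{f(2)=0}V_f$. The local routes then cost at least $\|N\|_*-o(d)$. ∎

## D Proof for Section 7

*Proof of Theorem 7.1.* Condition on $t$, on types with $c_t=c$, and on all contents except $x=x_t$. Omit the position index. The target is $(1+\eta)x$ plus a constant.

**Step 1: fixing the scalars.** Define $n^l$ and $\hat A^h_{tj}$ as in Appendix B, for position $t$ only. The entropy bound (6) still holds. Choose $\delta\to0$ sufficiently slowly. Over all the randomness, given $c_t=c$, the event
$$\big|\|x\|^2-d\big|\le\delta d,\qquad\|X^{2L+1}-X^*\|\le\delta\sqrt d \tag{12}$$
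has probability $1-o(1)$.

Partition the values of $x$ into cells according to the rounded scalars and the indicator of (12). Apply Markov's inequality to minus the logarithm of the cell probability. With overall probability $1-o(1)$, $x$ lies in a cell that satisfies (12) and has Gaussian measure at least $e^{-\delta d}$. Condition on such a cell.

Let $d_E=\dim E$. The conditional differential entropy of $x$ is at least
$$\frac{d_E}2\log(2\pi)+\frac{(1-\delta)d}2-\delta d=\frac{d_E}2\log(2\pi e)-o(d).$$
By (F2), every $U$ therefore satisfies
$$v_U(x)\ge(1-o(1))\,d\,e^{-2I(x;U)/d_E}. \tag{13}$$

For an attention sublayer, let $G_l$ now stack the matrices $(\hat A^h_{tt})^{1/2}W_V^h$, and let $O_l$ concatenate the matrices $(\hat A^h_{tt})^{1/2}W_O^h$. For an MLP, keep $G_l=W_1$ and $O_l=W_2$. Keep $R_l$ as in Appendix B. On the cell,
$$X^{l+1}=X^l+O_l\varphi_l(G_lZ^l)+\text{constant}+O(R_l/d),$$
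where $\varphi_l$ is a fixed 1-Lipschitz map. Put
$$\rho_l=\frac{\|G_l\|_F^2+\|O_l\|_F^2}{2d},\qquad r_1=\max\Big(1,\frac{n^1}{\sqrt d}\Big)=1+o(1),\qquad r_{l+1}=r_l+\rho_l .$$
All $r_l$ lie between $1$ and a constant. Let $k$ be the last index in $[2L]$ with $n^k\le r_k\sqrt d$. It exists because the index $1$ qualifies.

**Step 2: one sublayer.** For $l>k$, put $\xi_l=X^l$, $q_l=n^l/\sqrt d$ and $\vartheta_l=1$. For $l=k$, put $\xi_k=r_kZ^k$, $q_k=r_k$ and $\vartheta_k=n^k/(r_k\sqrt d)$. In both cases $q_l\ge r_l$ and $\vartheta_l\le1$, and
$$X^l=\vartheta_l\xi_l+O(1/d),\qquad Z^l=\xi_l/q_l+O(1/d).$$
Up to a constant and an error $O((1+R_l)/d)$, the vector $X^{l+1}$ is thus obtained from $\xi_l$ by composing
$$\xi\mapsto(\xi,\ q_l^{-1/2}G_l\xi),\qquad(\xi,y)\mapsto\big(\vartheta_l\xi,\ q_l^{1/2}\varphi_l(q_l^{-1/2}y)\big),\qquad(\xi,y)\mapsto\xi+q_l^{-1/2}O_ly .$$
The middle map is 1-Lipschitz. Apply Lemma B.1 to the first and third maps. Any $U$ then extends to a $U'$ with
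$$\sqrt{v_{U'}(X^{l+1})}\le\sqrt{v_U(\xi_l)}+O\big((1+R_l)/d\big).$$
The added information is at most
$$\tfrac12\log\det\Big(I+\frac{G_l^\top G_l}{q_l}\Big)+\tfrac12\log\det\Big(I+\frac{O_lO_l^\top}{q_l}\Big)\le d\log\Big(1+\frac{\rho_l}{q_l}\Big)\le d\log\frac{r_{l+1}}{r_l}.$$
The first inequality uses concavity of the logarithm over the $2d$ eigenvalues.

**Step 3: telescoping.** Start at sublayer $k$ with trivial $U$, so that $v_U(\xi_k)\le r_k^2d$. Iterating Step 2 produces a $U$ with
$$\sqrt{v_U(X^{2L+1})}\le r_k\sqrt d+O(1),\qquad I(x;U)\le d\log\frac{r_{2L+1}}{r_k}.$$
By (12) and (13),
$$(1+\eta)(1-o(1))\frac{r_k}{r_{2L+1}}\le r_k+o(1).$$
Hence $\sum_l\rho_l=r_{2L+1}-r_1\ge\eta-o(1)$.

This holds with probability $1-o(1)$, and the sum is always nonnegative. Taking expectations and using $\hat A\le A$ gives
$$\sum_{\text{MLP sublayers }l}R_l+\sum_hR_h\,\mathbb E\big[A^h_{tt}\mid c_t=c\big]\ge2\eta d-o(d).$$
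Since $\mathcal R$ is at least the MLP cost plus $\sum_hR_h$, the theorem follows. ∎
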